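# Necessary and Sufficient Conditions for Density-Free Pattern Classification in Time-Varying Environment

Claude

*Autonomous unpublished manuscript*

***Abstract*—A classifier receives one labeled pattern per time step, while each class density moves along an unknown trajectory. We determine when it can approach the time-varying Bayes rule. The trajectories range over an arbitrary separable Banach sequence space containing the convergent sequences. 1) We give necessary and sufficient conditions for the existence of weakly and of strongly asymptotically optimal rules, both in terms of one index of the space. 2) We prove that whatever can be tracked for two known Gaussian classes can be tracked for arbitrary unknown class densities, without smoothness or moments. 3) We show that the same conditions suffice when priors and shapes change within a compact family. 4) We compute exact limits. For analytic trajectories of growth $o(e^{G})$, weak optimality is possible exactly when $G(n)=o(\sqrt n)$, and strong optimality exactly when $G(n)=o(\sqrt{n/\log n})$.**

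***Index Terms*—Asymptotic optimality, concept drift, Parzen kernel, pattern classification, probabilistic neural networks (PNNs), universal consistency.**

## I. Introduction

In a stationary environment, the question of whether the Bayes rule can be learned has a complete answer. Nonparametric rules, including those implemented by PNNs [2], converge to the Bayes risk whatever the class densities are [3], [4].

Rutkowski [1] defined weak and strong asymptotic optimality in a time-varying environment. He showed that both can be attained from a single realization of the process. His main example was nonstationarity of the type "movable argument," $f_{mn}(x)=f_m(x-c_{mn})$. For $c_{mn}=n^t$ and twice differentiable densities, he obtained weak optimality for $t<1$ and strong optimality for $t<1/7$. He also pointed out the contrast with the stationary theory, which needs no assumptions on densities.

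Further sufficient conditions for recursive kernel rules appear in [5]. Minimax rates are known when distances between the drifting distributions are bounded, both for VC classes [6], [7] and for discrete or smooth densities [8]. Refined risk bounds appear in [9]. Other work treats persistent drift [10], piecewise polynomial trends [11], and signals with shift-invariant structure [12]. These results concern particular descriptions of the drift. They do not say which descriptions permit asymptotic optimality.

The closest general results concern estimation of one linear functional. Li [13] characterized its consistent estimability in Hilbert space regression. Donoho [14] showed that, over a convex set in Gaussian noise, linear estimators are nearly minimax and a two-point modulus determines the risk. Foucart and Paouris [15] extended near-optimality to log-concave noise. For two fixed trajectories, Shepp [16] showed that perfect discrimination in Gaussian noise implies perfect discrimination in any i.i.d. noise. Our problem involves an infinite-dimensional family of trajectories, an unknown noise law without moments, and almost sure control of infinitely many predictions.

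Our contributions are the following.

1) We attach to each linear model of motion an index $I_n(r)$, an inverse form of Donoho's modulus. Weak optimality is attainable if and only if $I_n(r)\to\infty$ for some $r$. Strong optimality is attainable if and only if, for every $a>0$, the series $\sum_n e^{-aI_n(r)}$ converges for some $r$. No regularity in time is assumed.
2) These conditions are necessary already for two known Gaussian classes, and they are sufficient for all class densities in all dimensions.
3) They remain sufficient for changes of priors and shapes within a compact family.
4) We evaluate them for analytic trajectories and for square-summable differences of any order. In particular, one rule is strongly optimal for all densities, all trajectories $n^t$ with $t>0$, and all trajectories $\exp(n^t)$ with $0<t<1/2$.

There are two main difficulties. First, errors at different times may be strongly dependent, so the converse Borel–Cantelli lemma does not give the necessity of a series condition. We use a counting argument instead. Second, linear predictors can fail under heavy tails, while a predictor that clips its inputs can lose an unbounded trajectory permanently.

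Section II describes the problem and Section III states the main theorems. Section IV contains preliminaries. The rules are constructed in Sections V and VI, and particular nonstationarities are examined in Section VII. Section VIII discusses the results. All proofs are in the Appendix.

## II. Problem Description and Drift Spaces

Let $(X_n,V_n)$, $n=1,2,\ldots$, be independent pairs in $R^p\times\{1,\ldots,M\}$, $M\ge2$. The discriminant function $d_{mn}$ is the prior probability of class $m$ at time $n$ multiplied by its density. Except in Theorem 3, we assume that

$$d_{mn}(x)=p_m f_m(x-c_{mn}). \tag{1}$$

The priors $p_m>0$, the densities $f_m$ and the trajectories $c_{mn}\in R^p$ are unknown.

Fix a prediction horizon $k\ge1$. A *forecast* is a sequence whose $n$th term is a measurable function of the first $n-k$ pairs. A *rule* is a forecast $\widehat\varphi_n$ whose values are classifiers. Let $\Delta_n$ be the conditional probability, given those pairs, that $\widehat\varphi_n(X_n)\ne V_n$, minus the Bayes risk at time $n$.

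*Definition 1 ([1]):* A rule is *weakly asymptotically optimal* if $E\Delta_n\to0$. It is *strongly asymptotically optimal* if $\Delta_n\to0$ with probability 1.

If the rule selects a class maximizing estimates $\widehat d_{mn}(x)$, then

$$0\le\Delta_n\le\sum_{m=1}^M\|\widehat d_{mn}-d_{mn}\|_1. \tag{2}$$

*Definition 2:* A *drift space* is a separable Banach space $(\mathcal D,\|\cdot\|)$ of real sequences that contains all convergent sequences and in which every coordinate $u\mapsto u_n$ is continuous.

Including the convergent sequences means that a change of origin and a vanishing disturbance are always admissible. By the closed graph theorem, $\|z\|\le C_0\sup_i|z_i|$ for convergent $z$.

Any separable Banach sequence space with continuous coordinates *generates* a drift space. This consists of the sums $u=v+z$, with $v$ in the given space and $z$ convergent, under the norm $\inf(\|v\|+\sup_i|z_i|)$. The conditions on the increments of $c_{mn}$ in [1, Tables I and II] define spaces of this kind.

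For $r>0$ define

$$I_n(r)=\inf\Big\{\sum_{i<n}u_i^2:\ u\in\mathcal D,\ \|u\|\le r,\ u_n=1\Big\}, \tag{3}$$

with $\inf\emptyset=\infty$. This is the least evidence that a unit displacement at time $n$ must leave in the past.

The *Gaussian problem* is the case $p=1$, $M=2$, $p_1=p_2=1/2$, $f_1=N(0,1)$, $f_2=N(2,1)$ and $c_{1n}=c_{2n}=c_n$. It is the example simulated in [1, Section X].

## III. Asymptotic Optimality of Classification Rules

The rules below may depend on $\mathcal D$, $k$, $p$ and $M$, and on nothing else.

*Theorem 1:* For every drift space $\mathcal D$, the following are equivalent.

a) Some rule is weakly asymptotically optimal in the Gaussian problem for every $c\in\mathcal D$.

b) For every $p$ and $M$, some rule is weakly asymptotically optimal in model (1) for all priors, all densities, and all trajectories whose coordinates belong to $\mathcal D$.

c) The space satisfies

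$$I_n(r)\to\infty\quad\text{for some }r>0. \tag{W}$$

d) There are weights $w_{ni}$, $1\le i\le n-k$, and a constant $\Gamma_0\ge1$ such that

$$\sum_i|w_{ni}|\le\Gamma_0,\qquad \sigma_n^2:=\sum_iw_{ni}^2\to0,\qquad u_n-\sum_iw_{ni}u_i\to0\ \text{ for all }u\in\mathcal D. \tag{4}$$

*Theorem 2:* For every drift space $\mathcal D$, the following are equivalent.

a) Some rule is strongly asymptotically optimal in the Gaussian problem for every $c\in\mathcal D$.

b) For every $p$ and $M$, some rule is strongly asymptotically optimal in model (1) for all priors, all densities, and all trajectories whose coordinates belong to $\mathcal D$.

c) For every $a>0$ there is $r>0$ such that

$$\sum_{n=1}^\infty e^{-aI_n(r)}<\infty. \tag{S}$$

Thus learnability depends neither on the densities nor on the dimension, the number of classes or the horizon. The next theorem allows priors and shapes to change.

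*Theorem 3:* Instead of (1), assume for every $m$ that

- the set $\{d_{mn}:n\ge1\}$ is relatively compact in $L_1(R^p)$, and
- the sequence $\int_Q d_{mn}$ belongs to $\mathcal D$ for every dyadic cube $Q$.

Under (W), one rule is weakly asymptotically optimal in all such environments. Under (S), one rule is strongly asymptotically optimal in all of them and in all environments of Theorem 2b).

## IV. Preliminaries to the Construction of the Rules

### A. Prediction Weights

The first lemma uses the duality between moduli and linear estimators familiar from [14].

*Lemma 1:* Let $I_n(r)\to\infty$ and put $J_n=4^{-k}\min(I_n(r),n)$. There are weights $\phi_{ni}$, $1\le i\le n-k$, and $\Gamma\ge1$ such that, for all $n$ and all $u\in\mathcal D$,

$$\sum_i|\phi_{ni}|\le\Gamma,\qquad J_n\sum_i\phi_{ni}^2\le1,\qquad \Big|u_n-\sum_i\phi_{ni}u_i\Big|\le\Gamma\|u\|. \tag{5}$$

### B. Application of the Parzen Kernel

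By (2), the classes can be treated separately. Fix a class $m$ and write $q=p_m$, $f=f_m$, $c_n=c_{mn}$, $d_n=d_{mn}$ and $B_i=1\{V_i=m\}$.

We may suppose that $X_i=c_i+\xi_i$ whenever $B_i=1$, where the $\xi_i$ are i.i.d. with density $f$ and independent of the labels. Conditional expectation given everything before time $i$ is denoted by $E_{i-1}$. Forecasts may be defined arbitrarily at finitely many initial times.

Let $K_h$ be the $N(0,h^2I)$ density, and let $\mathcal T_n=\{i:n/2\le i\le n-k\}$. Suppose that for each $n$ we have a forecast $(\widehat c_{n,i})_i$ of the trajectory. We use the PNN

$$\widehat d_n(x)=\frac1{|\mathcal T_n|}\sum_{i\in\mathcal T_n}B_i\,K_{h_n}\big((x-\widehat c_{n,n})-(X_i-\widehat c_{n,i})\big),\qquad h_n^p=n^{-1/2}. \tag{6}$$

Put $\omega(y)=\|f(\cdot-y)-f\|_1$. For every density, $\omega\le2$ and $\omega(y)\to0$ as $y\to0$.

*Lemma 2:* Let $\mu_n$ be any deterministic vectors and let $e_{n,i}=c_i+\mu_n-\widehat c_{n,i}$. With probability 1,

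$$\|\widehat d_n-d_n\|_1\le\omega(e_{n,n})+\frac2{|\mathcal T_n|}\sum_{i\in\mathcal T_n}\omega(e_{n,i})+o(1). \tag{7}$$

It remains to forecast each coordinate of the trajectory up to an offset. In Lemmas 3–6, therefore, $c\in\mathcal D$ and $\xi_i$ are scalar, and $Y_i=c_i+\xi_i$ is observed only when $B_i=1$.

## V. Weakly Optimal Classification Procedure

Assume (4). The first stage is a recursion for a position $b_n$ and a tolerance $s_n$. Its parameters are a gain $g$, which approximates $1/q$, and a number $s_0\ge1$. Put $A=50\Gamma_0^2g^2$ and

$$b_n=\sum_iw_{ni}z_i,\qquad s_n^2=s_0^2+\sum_i|w_{ni}|t_i^2. \tag{8}$$

An *alarm* occurs at time $n$ if $B_n=1$ and $|Y_n-b_n|>s_n$. Define

$$(z_n,t_n)=\begin{cases}(b_n,\ As_n)&\text{at an alarm},\\ \big(b_n+gB_n(Y_n-b_n),\ s_n/A\big)&\text{otherwise.}\end{cases} \tag{9}$$

An isolated outlier is discarded. Repeated alarms widen the tolerance until the trajectory is recovered. This device, and the mixed moment used in its analysis, are adapted from the zooming quantizers of Nair and Evans [17]. Here they must work for arbitrary signed weights and without moments of $\xi$.

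*Lemma 3:* There are $\eta_0>0$ and $C<\infty$, depending on $w$, $c$ and $q$, with the following property. If

$$\eta:=|g-1/q|+E\min(1,|\xi|/s_0)\le\eta_0,$$

then $\sup_nE(c_n-b_n)^2\le Cs_0^2$.

The second stage reads the remaining error from the phase of a weighted empirical characteristic function. Let

$$\nu_n^2=\frac1n+\sup_{j\ge n/2}\Big(\sigma_j+\Big|1-\sum_iw_{ji}\Big|\Big).$$

Since $\mathcal D$ contains the constants, $\nu_n\to0$. To classify at time $n$, run (8) and (9) from the beginning with $s_0=\nu_n^{-1/3}$. With $\iota=\sqrt{-1}$ and $\operatorname{Arg}0=0$, set

$$\widehat c_{n,j}=\sum_iw_{ji}b_i+\frac1{\nu_n}\operatorname{Arg}\sum_iw_{ji}B_i\,e^{\iota\nu_n(Y_i-b_i)}. \tag{10}$$

*Lemma 4:* Suppose that the gains $g=g_n$ are deterministic and tend to $1/q$. Then there are deterministic $\mu_n$ such that, for every $\varepsilon>0$,

$$\max_{n/2\le j\le n}P\big(|\widehat c_{n,j}-c_j-\mu_n|>\varepsilon\big)\to0.$$

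The weakly optimal rule uses (6) and (10). Its gain is $n/(1+\sum_{i\le n-k}B_i)$, rounded down to a multiple of $n^{-1/3}$.

## VI. Strongly Optimal Classification Procedure

Assume (S). Then (W) holds, and we fix weights $w$ satisfying (4). For each rational $a>0$, Lemma 1 also gives $\phi$, $J_n$ and $\Gamma$ satisfying (5) and

$$\sum_ne^{-aJ_n}<\infty. \tag{11}$$

We construct countably many forecasts and then select among them. Write $[x]_D=\max(-D,\min(x,D))$.

### A. Forecasts With Bounded Error

Take rational $a,g>0$, positive integers $D,N$, and rational numbers $b_1,\ldots,b_{N-1}$. For $n\ge N$ put

$$b_n=\sum_i\phi_{ni}\big(b_i+gB_i[Y_i-b_i]_{2D}\big). \tag{12}$$

*Lemma 5:* For every $c\in\mathcal D$, every $q$ and every law of $\xi$, there is an integer $D$ such that, with probability 1, some forecast (12) with this $D$ satisfies $\sup_n|c_n-b_n|\le D$.

### B. Forecasts With Small Error

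As $a\to0$, the constant $\Gamma$ may grow arbitrarily fast, and it amplifies the bias caused by clipping. We avoid this by first estimating the past trajectory in a norm adapted to $\phi$.

Take a forecast $b$ from (12), with its $D$. Choose new rational parameters $a,g,R>0$ and $\beta$, and an element $v$ of a fixed countable dense subset of $\mathcal D$. Below, $\phi$, $J_n$ and $\Gamma$ correspond to the new $a$. Put

$$Z_j=b_j+gB_j[Y_j-b_j]_R-\beta,\qquad \widetilde b_i=\sum_jw_{ij}Z_j. \tag{13}$$

For a given $n$, consider vectors indexed by $\{i:\phi_{ni}\ne0\}$, with the Euclidean norm

$$|x|_\alpha^2=\sum_i\alpha_ix_i^2,\qquad\alpha_i=\min(1,\Gamma J_n|\phi_{ni}|). \tag{14}$$

Let $W$ map standard Euclidean $R^n$ into this space by $(W\zeta)_i=\sum_jw_{ij}\zeta_j$. Put $L=2gR$. Let $\mathcal H$ be the span of the left singular vectors of $W$ whose singular values exceed $1/(2L)$. Fix a maximal $\sqrt{aJ_n}$-separated subset $\mathcal N$ of the ball of radius $\Gamma\Gamma_0L\sqrt{J_n}$ in $\mathcal H$. This set is deterministic.

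Each $y\in\mathcal N$ gives a candidate

$$x_i^y=b_i+[\widetilde b_i-y_i-b_i]_D.$$

Let $\widehat x$ be the first candidate minimizing $\sum_i\alpha_iB_i\rho(Y_i-x_i)$, where $\rho(x)=\sqrt{1+x^2}$. Finally, set

$$\widehat c_n=v_n+\sum_i\phi_{ni}(\widehat x_i-v_i). \tag{15}$$

*Lemma 6:* For every $c\in\mathcal D$, every $q$ and every law of $\xi$, there is a constant $\mu$ with the following property. For each $\varepsilon>0$, with probability 1, some forecast (15) satisfies $\limsup_n|\widehat c_n-c_n-\mu|\le\varepsilon$.

### C. Selection of a Forecast

*Lemma 7:* Let $\widehat d^{\,1},\widehat d^{\,2},\ldots$ be forecasts whose values are nonnegative functions with integral at most 1. There is a forecast $\widehat d$ such that, for any discriminant functions $d_n$, we have $\|\widehat d_n-d_n\|_1\to0$ almost surely on the event

$$\inf_j\limsup_n\|\widehat d_n^{\,j}-d_n\|_1=0.$$

The proof compares two forecasts only when they disagree, using a penalized score of the kind introduced by Garrabrant, Soares and Taylor [18]. We combine this with Scheffé tests [19] and Lepskii's selection principle [20]. The strongly optimal rule applies Lemma 7 to the PNNs (6) built from the forecasts (15).

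## VII. Particular Types of Nonstationarity

### A. Analytic Trajectories

Let $G$ be positive on $(0,\infty)$, with $G(0)=0$. Assume that $G(x)/x$ is nonincreasing and that $G(x)/x^\tau$ is nondecreasing for some $\tau\in(0,1]$.

Consider functions $F$ that are continuous on the half-plane $\operatorname{Re}\zeta\ge0$, holomorphic inside it, real on the real axis, and satisfy $F(\zeta)=o(e^{G(|\zeta|)})$ at infinity. Under the norm $\sup|F(\zeta)|e^{-G(|\zeta|)}$ they form a Banach space. It is separable because it embeds in the continuous functions vanishing at infinity. Let $\mathcal D_G$ be the drift space generated by the sequences $F(n)$.

*Corollary 1:* For $\mathcal D_G$, weak optimality is attainable if and only if $G(n)=o(\sqrt n)$. Strong optimality is attainable if and only if $G(n)=o(\sqrt{n/\log n})$.

*Example 1:* Take $G(x)=\sqrt x/\log(e^4+x)$. One rule is then strongly optimal for all densities and all linear combinations of the trajectories $n^t$, $\exp(n^s)$ and $n^t\sin(n^s)$, where $t>0$ and $0<s<1/2$.

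*Example 2:* For positive patterns, taking logarithms turns a change of scale into a translation. The same rule therefore handles exponential densities with rates $n^{-t_m}$. These are excluded by the assumptions of [1]; see [1, Remark 1].

### B. Square-Summable Differences

Write $\nabla u_n=u_{n+1}-u_n$. Let $\delta_n>0$ be nonincreasing, with $\delta_n/\delta_{2n}$ bounded, and let $\ell\ge1$. Consider the drift space generated by the Hilbert space with squared norm

$$\sum_{i\le\ell}u_i^2+\sum_n\delta_n^{-1}(\nabla^\ell u_n)^2.$$

*Corollary 2:* For this space, weak optimality is attainable if and only if $\delta_n\to0$. Strong optimality is attainable if and only if $\delta_n=O((\log n)^{1-2\ell})$.

For comparison, [1, Table II] treats $\ell=1$ and requires, among other conditions, $\sum\delta_n^2<\infty$. Table I collects some consequences. All rows except the first hold for arbitrary densities.

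**TABLE I. Values of $t$ for Which Asymptotic Optimality Is Attained**

| Trajectories | Weak | Strong |
|---|---|---|
| $n^t$, Parzen rule of [1] | $0<t<1$ | $0<t<1/7$ |
| $n^t$ | all $t>0$ | all $t>0$ |
| All analytic, $G(x)=x^t$, $0<t\le1$ | iff $t<1/2$ | iff $t<1/2$ |
| All analytic, $G(x)\sim\sqrt x/(\log x)^t$, $t\ge0$ | iff $t>0$ | iff $t>1/2$ |
| Generated by $\sum(\log n)^t(\nabla^\ell c_n)^2<\infty$, $t\ge0$ | iff $t>0$ | iff $t\ge2\ell-1$ |

## VIII. Summary and Discussions

For nonstationarity of the type "movable argument," Theorems 1 and 2 decide both notions of asymptotic optimality in every drift space. As in the stationary case, no assumption on the class densities is needed. Only the evidence that a displacement leaves in the past matters.

The results have limits. They give no rates of convergence, and the strongly optimal rule is not computationally efficient. Theorem 3 gives sufficiency only, and it does not treat unbounded motion and change of shape occurring together. Nonlinear families of trajectories are covered only when they lie in a suitable drift space or, for strong optimality, in a countable union of such spaces (by Lemma 7).

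## Appendix

We use Hoeffding's lemma: if $E_{i-1}\zeta_i=0$ and, given the past, $\zeta_i$ lies in an interval of length $2L_i$, then $E_{i-1}e^{t\zeta_i}\le e^{t^2L_i^2/2}$. For deterministic $L_i$ it gives

$$P\Big(\Big|\sum\zeta_i\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum L_i^2}\Big). \tag{16}$$

Inequality (16) also holds for martingale differences in a Hilbert space with norms at most $L_i$ [21, Theorem 3.5]. The constant $C$ may change from line to line.

### Proof of Theorems 1 and 2: Necessity

In both theorems b) implies a). We prove that a) implies c).

In the Gaussian problem, let $\Delta(\psi,\theta)$ be the excess risk of a classifier $\psi$ at position $\theta$. It is continuous in $\theta$, uniformly in $\psi$. The Bayes threshold is $\theta+1$. At each point between the thresholds for $\theta$ and $\theta+s$, the classifier $\psi$ disagrees with one of the two Bayes rules. Hence, with $\Psi=|f_1-f_2|/2$,

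$$\Delta(\psi,\theta)+\Delta(\psi,\theta+s)\ge\int_1^{1+s}\min(\Psi(x),\Psi(x-s))\,dx.$$

The right side is positive and continuous for $s>0$. So for each $\varepsilon>0$ there is $\gamma>0$ such that

$$\max(\Delta(\psi,\theta),\Delta(\psi,\theta'))\ge\gamma\quad\text{if }\ \varepsilon/2\le|\theta-\theta'|\le3\varepsilon/2. \tag{17}$$

Write $P_c$ for the law of the data and $\Delta_n(c)=\Delta(\widehat\varphi_n,c_n)$. If an event $\mathcal A$ depends on the first $n-1$ pairs, the Cauchy–Schwarz inequality for the Gaussian likelihood ratio gives

$$P_c(\mathcal A)\ge P_{c+u}(\mathcal A)^2\exp\Big(-\sum_{i<n}u_i^2\Big). \tag{18}$$

For finite $N\le N'$, the function $c\mapsto E_c\max_{N\le n\le N'}\Delta_n(c)$ depends continuously on finitely many coordinates. It is therefore continuous on $\mathcal D$.

*Weak case.* Take $\varepsilon=1$. The closed sets

$$\{c:E_c\Delta_n(c)\le\gamma/2\text{ for all }n\ge N\},\qquad N\ge1,$$

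cover $\mathcal D$. By Baire's theorem, one of them contains a closed ball, with center $c^*$ and radius $r$, say.

Let $n\ge N$ and let $u$ be admissible in (3). The event $\mathcal A=\{\Delta_n(c^*+u)<\gamma\}$ has $P_{c^*+u}$-probability at least $1/2$. On it, $\Delta_n(c^*)\ge\gamma$ by (17). As in the constrained risk argument of [22], (18) yields

$$E_{c^*}\Delta_n(c^*)\ge\tfrac14\gamma e^{-I_n(r)}.$$

The left side tends to zero, which proves (W).

*Strong case.* Given $a$, take $\varepsilon^2=a/2$. The sets

$$\Big\{c:E_c\sup_{n\ge N}\Delta_n(c)\le\gamma/2\Big\}$$

are closed by monotone convergence and cover $\mathcal D$ by bounded convergence. One of them contains a closed ball with center $c^*$ and radius $\varepsilon r$, for some $r>0$.

Fix $t>0$ and let $S=\{n\ge N:I_n(r)<t\}$. For $n\in S$, choose $u^n$ admissible in (3) with $\sum_{i<n}(u_i^n)^2<t$. Define

$$\mathcal A_n=\{\Delta_i(c^*+\varepsilon u^n)<\gamma\ \text{ for all }N\le i\le n\}.$$

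This event depends on the first $n-1$ pairs and has probability at least $1/2$ under $P_{c^*+\varepsilon u^n}$. By (18), $P_{c^*}(\mathcal A_n)\ge e^{-at/2}/4$.

Suppose that $i<n$ belong to $S$ and that $\mathcal A_i\cap\mathcal A_n\neq\emptyset$. Then one classifier has excess risk below $\gamma$ at both $c_i^*+\varepsilon$ and $c_i^*+\varepsilon u_i^n$. By (17), $|u_i^n|>1/2$. For a given $n$, this is possible for at most $4t$ indices $i<n$.

Consequently no sample point belongs to more than $4t+1$ of the events $\mathcal A_n$. Summing their probabilities gives

$$|S|\le4(4t+1)e^{at/2}.$$

Therefore

$$\sum_{n\ge N}e^{-aI_n(r)}\le\sum_{t=1}^\infty4(4t+1)e^{at/2}e^{-a(t-1)}<\infty.\qquad\blacksquare$$

### Proof of Lemma 1

Write $|u|_j=(\sum_{i\le j}u_i^2)^{1/2}$ and $I'_j=\min(I_j(r),j)$. Consider $j$ so large that $I'_j\ge1$. If $|u_j|>\|u\|/r$, then $u/u_j$ is admissible in (3). Hence, for every $u$,

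$$|u_j|\le\|u\|/r+|u|_{j-1}/\sqrt{I'_j}.$$

It follows that $|u|_j+\|u\|/r\le2(|u|_{j-1}+\|u\|/r)$. Applying this $k-1$ times, we obtain for large $n$

$$|u_n|\le2^k\|u\|/r+|u|_{n-k}/\sqrt{J_n}.$$

Apply the Hahn–Banach theorem to the subspace $\{(u,(u_i)_{i\le n-k})\}$ of $\mathcal D\times R^{n-k}$. It gives

$$u_n=\lambda_n(u)+\sum_i\phi_{ni}u_i,\qquad\|\lambda_n\|\le2^k/r,\qquad\sum_i\phi_{ni}^2\le1/J_n.$$

Taking $u_i=\operatorname{sgn}\phi_{ni}$ for $i\le n-k$, and $u_i=0$ otherwise, shows that $\sum_i|\phi_{ni}|\le C_02^k/r$. For the finitely many remaining $n$, take zero weights and enlarge $\Gamma$. ∎

### Proof of Lemma 2

We have $\widehat d_n(x)=\widehat g(x-c_n+e_{n,n})$, where $\widehat g$ is the average over $\mathcal T_n$ of $B_iK_{h_n}(\cdot-\xi_i-e_{n,i})$. Thus

$$\|\widehat d_n-d_n\|_1\le\omega(e_{n,n})+\|\widehat g-qf\|_1.$$

Let $\bar g$ be the average of the conditional means $q(K_{h_n}*f)(\cdot-e_{n,i})$. Then

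$$\|\bar g-qf\|_1\le\|K_{h_n}*f-f\|_1+|\mathcal T_n|^{-1}\sum_i\omega(e_{n,i}),$$

and the first term tends to zero.

The function $\widehat g-\bar g$ is an average of $L_2$-valued martingale differences of norm at most $Cn^{1/4}$. By (16), $P(\|\widehat g-\bar g\|_2>x)\le2e^{-x^2\sqrt n/C}$. So $\|\widehat g-\bar g\|_2\to0$ almost surely. Since $\widehat g\ge0$,

$$\|\widehat g-qf\|_1=2\int(qf-\widehat g)_++\int\widehat g-q\le2\|\bar g-qf\|_1+2\int\min(f,|\widehat g-\bar g|)+\Big|\int\widehat g-q\Big|.$$

The last term tends to zero almost surely by (16). For the middle term, use the $L_2$ bound on a large ball and the integrability of $f$ outside it. ∎

### Proof of Lemma 3

Assume $\eta\le1/2$, so that $1/(2q)\le g\le2/q$. Here $C$ depends only on $q$ and $\Gamma_0$. Put

$$e_i=c_i-b_i,\qquad U_i=e_i^4/s_i^2,\qquad S_i=s_i^2,\qquad\lambda=\sup_n\Big|c_n-\sum_iw_{ni}c_i\Big|<\infty.$$

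Since $|z_i-b_i|\le gs_i$, induction gives $|b_n|+s_n\le C_ns_0$, where $C_n$ is deterministic and does not depend on $s_0$ or $g$. In particular, all moments below are finite.

*One observation.* Write $c_i-z_i=(1-B_i/q)e_i+\zeta_i$. There are three cases.

- If $B_i=0$, then $\zeta_i=0$.
- At an alarm, $\zeta_i=e_i/q$.
- Otherwise, $\zeta_i=(1/q-g)e_i-g\xi_i$ and $|\xi_i|\le|e_i|+s_i$.

For $x\ge s_0$ we have $E\min(|\xi|,x)^4\le\eta x^4$. Therefore

$$E_{i-1}[\zeta_i^4/t_i^2]\le q^{-4}A^{-2}U_i+C\eta(U_i+S_i). \tag{19}$$

An alarm requires $|e_i|>s_i/2$ or $|\xi_i|>s_0/2$. In the first case $S_i\le16U_i$. The second event has probability at most $2\eta$. Hence

$$E_{i-1}t_i^2\le A^{-2}S_i+16A^2U_i+2A^2\eta S_i. \tag{20}$$

*Weighted sums.* Fix $n$, and let $\bar U=\max_{i<n}EU_i$ and $\bar S=\max_{i<n}ES_i$. Two applications of the Cauchy–Schwarz inequality, together with (8), give

$$\Big(\sum_iw_{ni}\zeta_i\Big)^4\Big/s_n^2\le\Gamma_0^2\sum_i|w_{ni}|\,\zeta_i^4/t_i^2. \tag{21}$$

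For the other part of the error, put

$$\Sigma_j=\sum_{i\le j}w_{ni}(1-B_i/q)e_i,\qquad Q_j=s_0^2+A^{-2}\sum_{i\le j}|w_{ni}|s_i^2.$$

The sequence $\Sigma_j$ is a martingale. The sequence $Q_j$ is predictable, nondecreasing and at most $s_n^2$. For $w_{nj}\ne0$, let $y=|w_{nj}e_j|/q$ and $\tau_j=|w_{nj}|/\Gamma_0\le1$. Then

$$E_{j-1}\Sigma_j^4\le\Sigma_{j-1}^4+8\Sigma_{j-1}^2y^2+3y^4\le(1+\tau_j)\Sigma_{j-1}^4+19y^4/\tau_j.$$

Divide by $Q_j\ge\max(Q_{j-1},A^{-2}|w_{nj}|s_j^2)$ to get

$$E[\Sigma_j^4/Q_j]\le(1+\tau_j)E[\Sigma_{j-1}^4/Q_{j-1}]+Cw_{nj}^2EU_j.$$

Since $\sum_j\tau_j\le1$, iteration yields

$$E[\Sigma_{n-k}^4/s_n^2]\le C\sigma_n^2\bar U. \tag{22}$$

*Contraction.* We have $e_n^4\le27\big(\lambda^4+\Sigma_{n-k}^4+(\sum_iw_{ni}\zeta_i)^4\big)$. The choice of $A$ ensures that $27\Gamma_0^3q^{-4}A^{-2}\le1/4$ and $\Gamma_0A^{-2}\le1/4$. Thus (19)–(22) give, with one constant $C\ge1$,

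$$EU_n\le27\lambda^4+(\tfrac14+C\sigma_n^2+C\eta)\bar U+C\eta\bar S,$$

$$ES_n\le s_0^2+(\tfrac14+C\eta)\bar S+C\bar U.$$

Take $\eta_0=1/(20C^2)$, and choose $n_0$ so that $C\sigma_n^2\le1/4$ for $n\ge n_0$. The numbers $v_n=\max(4C\,EU_n,ES_n)$ then satisfy

$$v_n\le108C\lambda^4+s_0^2+\tfrac34\max_{i<n}v_i,\qquad n\ge n_0.$$

For $n<n_0$, the deterministic bound gives $v_n=O(s_0^2)$. Hence $\sup_nv_n=O(s_0^2)$. Finally, $2e_n^2\le U_n+S_n$. ∎

### Proof of Lemma 4

Write $\nu=\nu_n$, $e_i=c_i-b_i$ and $\chi=Ee^{\iota\nu\xi}$. Then $\chi\to1$, and Lemma 3 applies for large $n$. The sum under Arg in (10) equals

$$q\chi\sum_iw_{ji}e^{\iota\nu e_i}+\sum_iw_{ji}e^{\iota\nu e_i}\big(B_ie^{\iota\nu\xi_i}-q\chi\big).$$

The second sum has orthogonal terms, so its second moment is at most $\sigma_j^2\le\nu^4$.

Expand the exponentials in the first sum and use $|1-\sum_iw_{ji}|\le\nu^2$. The whole expression becomes $q\chi(1+\iota x+\zeta)$, where $x=\nu\sum_iw_{ji}e_i$. Uniformly in $j\ge n/2$,

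$$E(x^2+|\zeta|)\le C\nu^2s_0^2=C\nu^{4/3}.$$

When $|x|$, $|\zeta|$ and $|\chi-1|$ are at most $1/4$, the argument equals $\operatorname{Arg}\chi+x+O(x^2+|\zeta|)$. Put $\mu_n=\nu^{-1}\operatorname{Arg}\chi$. Then $\widehat c_{n,j}-\mu_n-\sum_iw_{ji}c_i\to0$ in probability, uniformly in $j\ge n/2$. The last condition in (4) completes the proof. ∎

### Proof of Theorem 1: Sufficiency

*c) implies d).* We adapt Veech's proof of Sobczyk's theorem [23]. Let $\lambda_n(u)=u_n-\sum_i\phi_{ni}u_i$, with $\phi$ from Lemma 1, and let $v^1,v^2,\ldots$ be dense in $\mathcal D$.

The functionals $\lambda_i$ are uniformly bounded. So, for each $j$, we can partition the integers $i\ge j$ into finitely many cells on which each of $\lambda_i(v^1),\ldots,\lambda_i(v^j)$ varies by at most $1/j$. Every sufficiently large $n$ has at least $j$ indices $i\le n-k$ in its cell.

We can therefore choose $j(n)\to\infty$ and sets $S_n\subset[j(n),n-k]$, each consisting of $j(n)$ indices from the cell of $n$ in partition $j(n)$. Define $w$ for large $n$ by

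$$\sum_iw_{ni}u_i=\sum_i\phi_{ni}u_i+\frac1{j(n)}\sum_{i\in S_n}\lambda_i(u),$$

and take zero weights for the other $n$. Then $\sum_i|w_{ni}|\le2\Gamma+1$ and

$$\sigma_n\le J_n^{-1/2}+j(n)^{-1/2}+\sup_{i\ge j(n)}J_i^{-1/2}\to0.$$

For large $n$, the residual functionals $\lambda_n-j(n)^{-1}\sum_{i\in S_n}\lambda_i$ have norm at most $2\Gamma$. They tend to zero at every $v^l$, and hence on all of $\mathcal D$.

*d) implies b).* For deterministic gains $g_n\to1/q$, apply Lemma 4 to each coordinate and then Lemma 2. This gives $\|\widehat d_n-d_n\|_1\to0$ in probability.

Before rounding, the empirical gain differs from $1/q$ by $O_P(n^{-1/2})$. With probability tending to 1, the rounded gain is therefore one of the two deterministic numbers $n^{-1/3}\lfloor n^{1/3}/q\pm1/2\rfloor$. So the convergence also holds for the empirical gain. Now use (2) and $\Delta_n\le1$. ∎

### Proof of Lemma 5

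Choose the parameters in the following order.

1. Take a rational $a\le q^2/128$. This fixes $\phi$, $J_n$ and $\Gamma$.
2. Take a rational $g\le2/q$ with $|gq-1|\le1/(16\Gamma)$.
3. Take an integer $D\ge4\Gamma\|c\|$ with $E\min(|\xi|,3D)\le D/(8\Gamma)$. It exists by dominated convergence.

Let $z_i=b_i+gB_i[Y_i-b_i]_{2D}$ and $\zeta_i=z_i-E_{i-1}z_i$. If $|c_i-b_i|\le D$, then

$$|E_{i-1}z_i-c_i|\le2D|gq-1|+E\min(|\xi|,3D)\le D/(4\Gamma).$$

So, if all errors before a time $n\ge N$ are at most $D$, (5) gives

$$|c_n-b_n|\le D/2+\Big|\sum_i\phi_{ni}\zeta_i\Big|.$$

Given the past, $\zeta_i$ lies in an interval of length $4gD$. By (16), the last sum exceeds $D/2$ in absolute value with probability at most $2e^{-J_n/(32g^2)}\le2e^{-aJ_n}$.

Choose rational initial values within $D$ of $c_1,\ldots,c_{N-1}$. By induction, this forecast has all errors at most $D$ with probability at least $1-2\sum_{n\ge N}e^{-aJ_n}$. Let $N\to\infty$. ∎

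### Proof of Lemma 6

Choose $\mu$ with $E\rho'(\xi-\mu)=0$. Replacing $(c,\xi)$ by $(c+\mu,\xi-\mu)$ does not change the data, so we may assume $\mu=0$. Take $D$ from Lemma 5.

The function $H(\theta)=qE[\rho(\xi+\theta)-\rho(\xi)]$ satisfies $H(0)=H'(0)=0$. Its second derivative is continuous, positive and at most 1. Hence there is $\kappa\in(0,1/2]$ such that

$$\kappa\theta^2\le H(\theta)\le\theta^2/2,\qquad|\theta|\le2D. \tag{23}$$

Note that $\kappa$ is fixed before $a$ is chosen.

Fix a rational $a>0$ and a forecast $b$. Let $\Omega=\{\sup_i|c_i-b_i|\le D\}$. On $\Omega$,

$$|E_{j-1}Z_j-c_j|\le DP(|\xi|>R-D)+R|gq-1|+|E[\xi]_R-\beta|.$$

Choose $R$, and then $g$ and $\beta$, so that this bound is at most $\sqrt a/(\Gamma\Gamma_0)$. Put $\zeta_j=Z_j-E_{j-1}Z_j$. Then $|\zeta_j|\le L$ everywhere.

Below, $n$ is large and $J=J_n$. From (5) and (14),

$$\alpha_i\le1,\qquad\sum_i\alpha_i\le\Gamma^2J,\qquad\sum_i\frac{\phi_{ni}^2}{\alpha_i}\le\sum_i\phi_{ni}^2+\frac{\sum_i|\phi_{ni}|}{\Gamma J}\le\frac2J. \tag{24}$$

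Since $J\to\infty$, the first two bounds imply that $|z|_\alpha^2=o(J)$ for every fixed sequence $z_i\to0$.

*There are few candidates.* The squared Hilbert–Schmidt norm of $W$ is $\Phi=\sum_i\alpha_i\sigma_i^2=o(J)$. Thus $\dim\mathcal H\le4L^2\Phi=o(J)$. Comparison of volumes gives

$$|\mathcal N|\le(1+2\Gamma\Gamma_0L/\sqrt a)^{\dim\mathcal H}\le e^{aJ}.$$

*One candidate is accurate.* Let $W'$ be $W$ followed by projection onto $\mathcal H^\perp$. Its singular values $s_l$ satisfy $2L^2s_l^2\le1/2$. Introduce an independent standard Gaussian vector $\gamma$ in the target space, as in [24]. Hoeffding's lemma gives

$$Ee^{|W'\zeta|_\alpha^2}=Ee^{\sqrt2\langle\gamma,W'\zeta\rangle_\alpha}\le Ee^{L^2|W'^*\gamma|^2}=\prod_l(1-2L^2s_l^2)^{-1/2}\le e^{2L^2\Phi}\le e^{aJ}.$$

Therefore $|W'\zeta|_\alpha^2\le2aJ$, except with probability at most $e^{-aJ}$.

Also $|W\zeta|_\alpha\le\Gamma\Gamma_0L\sqrt J$ by (24). So the projection of $W\zeta$ onto $\mathcal H$ is within $\sqrt{aJ}$ of some $y\in\mathcal N$. Now write

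$$\widetilde b_i-c_i=\Big(\sum_jw_{ij}c_j-c_i\Big)+\sum_jw_{ij}(E_{j-1}Z_j-c_j)+(W\zeta)_i.$$

The first term has norm $o(\sqrt J)$. On $\Omega$, the second has norm at most $\sqrt{aJ}$, and clipping to $[b_i-D,b_i+D]$ cannot increase the distance to $c_i$. Hence, on $\Omega$ and outside the exceptional event,

$$|x^y-c|_\alpha\le(2+\sqrt2+o(1))\sqrt{aJ}\le4\sqrt{aJ}. \tag{25}$$

*The selected candidate is accurate.* For a candidate $x$ belonging to a fixed point of $\mathcal N$, the errors $\theta_i=c_i-x_i$ are predictable. Put

$$\Lambda(x)=\sum_i\alpha_iB_i\big(\rho(\xi_i+\theta_i)-\rho(\xi_i)\big).$$

Then $\widehat x$ minimizes $\Lambda$. The $i$th summand has conditional mean $\alpha_iH(\theta_i)$ and absolute value at most $\alpha_i|\theta_i|$. By Hoeffding's lemma and $\alpha_i\le1$,

$$E\exp\Big(\pm\kappa\Big(\Lambda(x)-\sum_i\alpha_iH(\theta_i)\Big)-\frac{\kappa^2}2|\theta|_\alpha^2\Big)\le1.$$

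Use Markov's inequality and a union bound. Except with probability at most $2e^{-aJ}$, all candidates satisfy

$$\Big|\Lambda(x)-\sum_i\alpha_iH(\theta_i)\Big|\le\frac\kappa2|\theta|_\alpha^2+\frac{2aJ}\kappa.$$

On $\Omega$ all $|\theta_i|\le2D$, so (23) and (25) give

$$\frac\kappa2|\widehat x-c|_\alpha^2-\frac{2aJ}\kappa\le\Lambda(\widehat x)\le\Lambda(x^y)\le16aJ+\frac{2aJ}\kappa.$$

Thus $|\widehat x-c|_\alpha^2\le24aJ/\kappa^2$. By (5), (15), (24) and the Cauchy–Schwarz inequality,

$$|\widehat c_n-c_n|\le\Gamma\|c-v\|+7\sqrt a/\kappa. \tag{26}$$

The exceptional probability at time $n$ is at most $3e^{-aJ_n}$. By (11) and the Borel–Cantelli lemma, (26) holds for all large $n$, almost surely on $\Omega$. Choose first $a$ and then $v$ to make its right side at most $\varepsilon$. By Lemma 5, the countably many events $\Omega$ cover a set of probability 1. ∎

### Proof of Lemma 7

Fix $\varepsilon=2^{-s}$, $s\ge1$. Call time $i$ a *dispute* between $j$ and $l$ if $\|\widehat d_i^{\,j}-\widehat d_i^{\,l}\|_1>4\varepsilon$. At a dispute put $\psi_i=\operatorname{sgn}(\widehat d_i^{\,l}-\widehat d_i^{\,j})$ and

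$$\Theta_i^{jl}=B_i\psi_i(X_i)-\frac12\int\psi_i\,(\widehat d_i^{\,j}+\widehat d_i^{\,l}).$$

At other times put $\Theta_i^{jl}=0$. Then $\Theta_i^{lj}=-\Theta_i^{jl}$ and $|\Theta_i^{jl}|\le2$. At a dispute,

$$E_{i-1}\Theta_i^{jl}\le\|d_i-\widehat d_i^{\,j}\|_1-2\varepsilon. \tag{27}$$

Let $\widetilde d_n^{\,s}=\widehat d_n^{\,j}$, where $j\le n$ is the least minimizer of the score

$$j+\max_{l\le n}\Big(\sum_{i\le n-k}\Theta_i^{jl}-l\Big)_+.$$

Let $N_n^{jl}$ count the disputes up to time $n$, and let $\Sigma_n^{jl}=\sum_{i\le n}(\Theta_i^{jl}-E_{i-1}\Theta_i^{jl})$. By Hoeffding's lemma, $\exp(\varepsilon\Sigma_n^{jl}-\varepsilon^2N_n^{jl}/2)$ is a supermartingale. The maximal inequality gives

$$P\Big(\sup_n(\Sigma_n^{jl}-\varepsilon N_n^{jl}/2)>l+x\Big)\le e^{-\varepsilon(l+x)}.$$

Sum over $l$ and let $x\to\infty$. Almost surely, $\sup_{n,l}(\Sigma_n^{jl}-\varepsilon N_n^{jl}/2-l)<\infty$ for every $j$.

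On the event in the lemma, some forecast $j$ has error at most $\varepsilon$ at all large times. By (27), there is then a finite random $C$ such that

$$\sum_{i\le n}\Theta_i^{jl}\le C+l-\varepsilon N_n^{jl}/2\qquad\text{for all }n,l.$$

So the score of $j$ is bounded. By antisymmetry, the score of any $l$ having infinitely many disputes with $j$ tends to infinity. Every score is at least its index. The minimizer therefore eventually lies in a finite set of indices, each having finitely many disputes with $j$. Consequently

$$\|\widetilde d_n^{\,s}-d_n\|_1\le5\cdot2^{-s}\qquad\text{for all large }n.$$

Finally, let $\widehat d_n=\widetilde d_n^{\,s}$ for the largest $s\le n$ such that $\|\widetilde d_n^{\,s}-\widetilde d_n^{\,t}\|_1\le10\cdot2^{-t}$ for all $t<s$. Each fixed $s$ eventually satisfies this requirement. Hence $\limsup_n\|\widehat d_n-d_n\|_1\le15\cdot2^{-s}$ for every $s$. ∎

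### Proof of Theorem 2: Sufficiency

For each class, insert every $p$-tuple of forecasts (15) into (6), with $\widehat c_{n,i}=\widehat c_i$. This gives countably many forecasts whose values are nonnegative and have integral at most 1. By Lemmas 2 and 6, the event in Lemma 7 has probability 1. Apply Lemma 7 and (2). ∎

### Proof of Theorem 3

*Weak case.* Take $w$ from (4) and put

$$\widehat d_n=\sum_iw_{ni}B_iK_h(\cdot-X_i),\qquad h^p=\sigma_n+1/n.$$

The functions $\sum_iw_{ni}d_i-d_n$ lie in a multiple of the closed absolutely convex hull of $\{d_i\}$, which is compact in $L_1$. Their integrals over each dyadic cube tend to zero by (4). So their only limit point is zero.

Compactness also gives $\sup_i\|K_h*d_i-d_i\|_1\to0$. Hence $\|E\widehat d_n-d_n\|_1\to0$.

Next, $E\|\widehat d_n-E\widehat d_n\|_2^2\le C\sigma_n^2h^{-p}\to0$. Moreover,

$$E\int_{|x|>L}|\widehat d_n-E\widehat d_n|\le2\Gamma_0\sup_i\int_{|x|>L}K_h*d_i,$$

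which is small for large $L$, uniformly in $n$. Thus $E\|\widehat d_n-d_n\|_1\to0$, and (2) applies.

*Strong case.* For a dyadic cube $Q$, forecast $u_n=\int_Qd_n$ by

$$v_n+\sum_i\phi_{ni}\big(B_i1_Q(X_i)-v_i\big).$$

By (5), (11) and (16), its error is almost surely at most $\Gamma\|u-v\|+\sqrt a$ for all large $n$. This can be made arbitrarily small with $a$ rational and $v$ in a countable dense set.

By compactness, for each $\varepsilon$ there is a finite family of disjoint dyadic cubes whose histograms approximate every $d_n$ within $\varepsilon$ in $L_1$. Form the histograms given by all finite families of disjoint dyadic cubes and all the above forecasts of their masses. Take positive parts, and normalize whenever the integral exceeds 1. This at most doubles the error.

Apply Lemma 7 to these countably many forecasts together with those used for Theorem 2. ∎

### Proof of Corollaries 1 and 2

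We use two classical inequalities for a polynomial $P$ of degree at most $\ell$ with $|P|\le1$ on $[-1,1]$ [25]:

- Markov's inequality, $|P'|\le\ell^2$ on $[-1,1]$;
- Bernstein's bound, $|P(\zeta)|\le\exp(\ell\operatorname{arsinh}|\zeta|)$ for complex $\zeta$.

The same factor $\ell^2$ limits stable extrapolation from equispaced samples [26].

Suppose that $u_n=1$ and that $|u_i-P(i)|\le1/6$ at the integers of $[n-L,n]$, where $L\le n/2$ and $\deg P\le\ell$. By Markov's inequality, $|P|\ge5/12$ on a subinterval of length $L/(4\ell^2)$. There $|u_i|\ge1/4$, so

$$\sum_{i<n}u_i^2\ge\frac L{64\ell^2}-1. \tag{28}$$

*Corollary 1, lower bound.* Let $\|u\|\le1/12$ and $u_n=1$. Write $u_i=F(i)+z_i$ with $\|F\|+\sup|z_i|\le1/6$. On the disc $|\zeta-n|\le n$ we have $|F|\le\|F\|e^{2G(n)}$.

By Cauchy's estimates, the Taylor polynomial at $n$ of degree $\ell=\lceil3G(n)\rceil$ approximates $F$ on $[n/2,n]$ within $\|F\|e^{2G(n)}2^{-\ell}\le\|F\|$. Put $x_n=n/G(n)^2$. Then (28) gives

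$$I_n(1/12)\ge x_n/C-1.$$

*Corollary 1, upper bound.* Let $T_\ell$ be the Chebyshev polynomial and put

$$F(\zeta)=\frac{1-T_\ell(\zeta/n)}{\ell^2(1-\zeta/n)}.$$

This polynomial satisfies $F(n)=1$ and $|F|\le1$ on $[-n,n]$. Also,

$$\sum_{i<n}F(i)^2\le\sum_{j\ge1}\min\Big(1,\frac{2n}{\ell^2j}\Big)^2\le\frac{4n}{\ell^2}.$$

For $t>0$ we have $G(tn)\ge G(n)\min(t,t^\tau)$ and $\operatorname{arsinh}t\le C_\tau\min(t,t^\tau)$. Take $\ell=\lfloor G(n)/(2C_\tau)\rfloor$, which tends to infinity. Bernstein's bound shows that both $|F(\zeta)|$ and $|T_\ell(\zeta/n)|$ are at most $e^{G(|\zeta|)/2}$. Treating $|\zeta|\le n/2$ and $|\zeta|>n/2$ separately,

$$\|F\|\le\max\big(4\ell^{-2},e^{-G(n/2)/2}\big)\to0.$$

So, for every $r$, we have $I_n(r)\le Cx_n$ for large $n$, with $C$ independent of $r$.

Thus (W) is equivalent to $x_n\to\infty$, and (S) is equivalent to $\sum e^{-ax_n}<\infty$ for all $a>0$. The latter holds if $x_n/\log n\to\infty$. Conversely, $x_i\le2x_n$ for $n\le i\le2n$, so it implies $ne^{-2ax_n}\to0$ for every $a$. This means that $x_n/\log n\to\infty$.

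*Corollary 2, lower bound.* Put $y_n=(r^2\delta_n)^{-1/(2\ell-1)}$. The constants below do not depend on $r$ or $n$.

Let $r\le1/24$ and let $u$ be admissible in (3). Write $u=v+z$ with $\|v\|+\sup|z_i|\le2r$, where $\|v\|$ is the Hilbert norm. For an integer $L\le n/2$, Newton's formula on $[n-L,n]$ reads

$$v_i=P(i)+\sum_{j=n-L}^{i-\ell}\binom{i-j-1}{\ell-1}\nabla^\ell v_j,\qquad\deg P<\ell.$$

By the Cauchy–Schwarz inequality, the remainder is at most $Cr\sqrt{\delta_n}L^{\ell-1/2}=C(L/y_n)^{\ell-1/2}$. Take $L=\lfloor\min(n/2,y_n/C')\rfloor$, with $C'$ so large that this is at most $1/12$. Then (28) gives

$$I_n(r)\ge\min(n,y_n)/C-2.$$

This yields (W) when $\delta_n\to0$. It yields (S) when $\delta_n=O((\log n)^{1-2\ell})$, since $r$ may be taken arbitrarily small.

*Corollary 2, upper bound.* Fix a smooth $\chi:R\to[0,1]$ supported in $[-1,1]$, with $\chi(0)=1$. For $1\le L\le n/2$ and $n>2\ell$, the sequence $u_i=\chi((i-n)/L)$ satisfies

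$$\|u\|^2\le CL^{1-2\ell}/\delta_n,\qquad\sum_{i<n}u_i^2\le L.$$

Hence, for every $r$, $I_n(r)\le C(1+y_n)$ whenever the right side is at most $n/2$.

If $\delta_n\not\to0$, then $I_n(r)$ is bounded for large $n$, and (W) fails. If $\delta_n$ is not $O((\log n)^{1-2\ell})$, then for each $r$ we have $y_n=o(\log n)$ along a subsequence. Along it, $\max_{n\le i\le2n}I_i(r)=o(\log n)$, and (S) fails. ∎
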